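# Empirical evolution equations without Donsker classes: sharp rates and a critical time

Claude

*Autonomous unpublished manuscript*

**Abstract:** An empirical evolution equation is a differential equation in a Banach space whose vector field is estimated from data. When the estimate is an average of $n$ independent random fields, Wei and Panaretos obtain a Gaussian limit and a valid bootstrap for the solution under a Donsker condition. In infinite dimensions this condition can fail even for linear equations, and we determine how far it can be relaxed. We consider bounded random fields with a concave modulus of continuity $\omega$ and a Lipschitz mean. Differentiability of the mean and a central limit theorem are assumed along the true solution only. In an infinite-dimensional separable Banach space, the Gaussian limit and the bootstrap hold in the supremum norm, for all such fields and all finite horizons, if and only if the space has nontrivial Rademacher type and $\omega(r)=o(r\log(1/r))$. When the space is Hilbert, we find the exact worst-case rate for every $\omega$. For $\omega(r)=Lr\log(1/r)+O(r)$ this yields a critical time: root-$n$ inference on $[0,T]$ is valid for all such fields if and only if $LT\le\log 2$. After that time the worst-case rate is $(n\log n)^{-\exp(-LT)}$, and bootstrap coverage can tend to zero along a subsequence although the mean field is constant. For $\beta$-Hölder fields on $\mathbb R^d$, $0<\beta<1$, the root-$n$ rate is guaranteed if and only if $d=O(n^\beta)$.

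**Keywords and phrases:** Algorithmic stability, bootstrap, integral curve, log-Lipschitz field, Osgood condition, Rademacher type.

## 1. Introduction

Let $\mathcal X$ be a Banach space and let $f(\cdot,Z)$ be a random vector field on $\mathcal X$ with mean $v_0$. The *evolution equation*

$$\dot\gamma=v_0(\gamma)\quad\text{and}\quad\gamma(0)=x_0 \tag{1.1}$$

defines an integral curve $\gamma_0$. Replacing $v_0$ by the average $\hat v_n=n^{-1}\sum_{i=1}^n f(\cdot,Z_i)$ over a random sample gives an *empirical evolution equation*, with solution $\hat\gamma_n$. This framework is due to Wei and Panaretos (2018), who built on the finite-dimensional theory of Koltchinskii, Sakhanenko and Cai (2007). It covers gradient lines and fiber tracts at a fixed resolution, as well as gradient flows of empirical risks. Their Theorem 3 gives a Gaussian limit for $\sqrt n(\hat\gamma_n-\gamma_0)$, and consistency of the bootstrap, when the functions $f(x,\cdot)$ form a Donsker class as $x$ ranges over an open set.

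On bounded subsets of $\mathbb R^d$ that hypothesis is mild, since for bounded fields any uniform Hölder condition implies it. In infinite dimensions it is severe. For a linear dispersal equation in $L^2$, the estimate $\hat v_n$ need not be uniformly consistent on any ball (Section 5.3). The later limit theorems that we know of do not remove this difficulty. Dombry and Duchamps (2026) work in a Banach space, but also start from a functional central limit theorem for the field. Li and Giessing (2026) and Arias-Castro and Qiao (2026) work in fixed finite dimension. We therefore ask what regularity of the individual fields can replace the Donsker condition, and what happens to the curve when that regularity is absent.

The answer is governed by one scalar equation. If the fields have modulus of continuity $\omega$, let

$$\dot\delta_n=\omega(\delta_n)+1/n\quad\text{and}\quad\delta_n(0)=0. \tag{1.2}$$

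Under the assumptions of Section 2.1, and in any space of nontrivial type, the error of $\hat\gamma_n$ on $[0,T]$ is at most of order $n^{-1/2}+\delta_n(T)$ (Section 2). The Gaussian limit and the bootstrap hold as soon as $\delta_n(T)=o(n^{-1/2})$ (Section 3). Our main constructions show that the rate is exact in infinite-dimensional Hilbert space, for every $\omega$ and $T$, and that the assumption on type is necessary (Section 4). We then obtain the critical time $L^{-1}\log2$ for log-Lipschitz fields, and the critical dimension $n^\beta$ for $\beta$-Hölder fields (Section 5). Appendix A treats the scalar equations, and Appendix B contains the proofs.

Several of the ideas come from learning theory. The function $\delta_n$ bounds the effect of replacing one observation, as in the stability analyses of Bousquet and Elisseeff (2002) and Hardt, Recht and Singer (2016). Chen, Syrgkanis and Austern (2022) showed that stability of order $o(n^{-1/2})$ can replace Donsker conditions for finite-dimensional moment equations, and that this order is tight. Their proof expands a square. To handle Banach spaces we use blocks of observations instead, a device found in Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020).

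On the negative side, the failure of uniform convergence in high dimensions was exploited by Shalev-Shwartz et al. (2010) and Feldman (2016). Amir, Koren and Livni (2021) made gradient descent overfit, and Schliserman, Sherman and Koren (2024) did so by storing the sample in the iterate and decoding it. We borrow that idea. Those works concern the excess risk of discrete algorithms. The task here is to store, decode and amplify with a single autonomous field of prescribed modulus, and to lose no constant factor in that modulus, since such a loss would move the critical time.

## 2. Asymptotic theory without uniform convergence

### 2.1. Notation

Throughout, $\mathcal X$ is a separable real Banach space, and $\|\cdot\|_T$ is the supremum norm on $C([0,T],\mathcal X)$. The space has *type* $p\in(1,2]$ if, for some constant $C$,

$$E\Big\|\sum_iY_i\Big\|^p\le C^p\sum_iE\|Y_i\|^p$$

for all finite families of independent centered random elements. It has *nontrivial type* if this holds for some $p>1$. Hilbert spaces and the spaces $L^r$, $1<r<\infty$, have nontrivial type, whereas $L^1[0,1]$ and $C[0,1]$ do not (Ledoux and Talagrand, 1991, Chapter 9).

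A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is an *Osgood modulus* if $\int_0^1dr/\omega(r)=\infty$. Equation (1.2) defines $\delta_n$ for every real $n\ge1$.

Let $Z,Z_1,Z_2,\dots$ be i.i.d. with law $P$. Let $f(x,z)\in\mathcal X$ be jointly measurable, and put $v_0(x)=Ef(x,Z)$. We make the following assumptions, for some $K\ge1$.

**Assumption A1.** For all $x,x',z$, we have $\|f(x,z)\|\le K$ and
$$\|f(x,z)-f(x',z)\|\le\omega(\|x-x'\|)+K\|x-x'\|.$$

**Assumption A2.** The field $v_0$ is $K$-Lipschitz, and has a Gâteaux derivative $Dv_0(\gamma_0(t))$ at $\gamma_0(t)$ for each $t\in[0,T]$.

**Assumption A3.** The random elements $F_i(t)=\int_0^t[f(\gamma_0(s),Z_i)-v_0(\gamma_0(s))]\,ds$ satisfy $n^{-1/2}\sum_{i\le n}F_i\xrightarrow{d}\eta$ in $C([0,T],\mathcal X)$, for a centered Gaussian $\eta$.

Assumption A3 involves the field on the true curve only. It follows from A1 when $\mathcal X$ has type 2, and in particular in Hilbert space. Indeed, $L^2([0,T],\mathcal X)$ then has type 2, so the bounded integrand satisfies the central limit theorem there (Ledoux and Talagrand, 1991, Theorem 10.5), and integration is continuous.

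For weights $w_i\ge0$ with sum $n$, let $\gamma^w$ solve

$$\dot\gamma=\frac1n\sum_{i=1}^nw_if(\gamma,Z_i)\quad\text{and}\quad\gamma(0)=x_0. \tag{2.1}$$

Unit weights give $\hat\gamma_n$. For an Osgood modulus, A1 implies that the solution exists, is unique, and is obtained by Picard iteration (Bahouri, Chemin and Danchin, 2011, Section 3.1). It is therefore a measurable function of the weights and the data. For other moduli we assume that a solution has been selected measurably. With this convention, a triple $(P,f,x_0)$ satisfying A1–A3 for some $K$ is called an *$\omega$-model on $[0,T]$*. Except in Section 5.2, the model does not depend on $n$.

### 2.2. The rate of convergence

A direct Grönwall argument treats the whole sampling error, of size $n^{-1/2}$, as a perturbation that the rough field can amplify. Our first result shows that only the contribution of one observation, of size $1/n$, is amplified in this way.

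**Theorem 1.** Suppose $\mathcal X$ has nontrivial type. For every $\omega$-model on $[0,T]$ there is a constant $C$ such that, for all $n$,

$$E\|\hat\gamma_n-\gamma_0\|_T\le C\{n^{-1/2}+\delta_n(T)\}.$$

In Hilbert space, $C$ depends only on $K$ and $T$.

## 3. Bootstrapping without a Donsker class

We use the two bootstraps considered by Wei and Panaretos (2018), with weights $W$ independent of the data. In the *multinomial* bootstrap, $W$ counts $n$ uniform draws from $\{1,\dots,n\}$, and we put $c_W=1$. In the *multiplier* bootstrap, $W_i=\psi_i/\bar\psi$ for positive nondegenerate i.i.d. variables with $\int_0^\infty P(\psi_1>x)^{1/2}dx<\infty$, and $c_W=E\psi_1/\operatorname{var}(\psi_1)^{1/2}$. Write $\hat\gamma_n^\circ=\gamma^W$.

The symbol $\xrightarrow[W]{p}$ denotes convergence in probability, in the bounded Lipschitz metric, of the conditional law given the data. For $\alpha\in(0,1)$, the *bootstrap band on $[0,T]$* is $\{\gamma:\|\gamma-\hat\gamma_n\|_T\le\hat c_\alpha\}$, where $\hat c_\alpha$ is the conditional $(1-\alpha)$-quantile of $c_W\|\hat\gamma_n^\circ-\hat\gamma_n\|_T$.

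**Theorem 2.** Suppose $\mathcal X$ has nontrivial type and $\sqrt n\,\delta_n(T)\to0$. Then, for every $\omega$-model on $[0,T]$ and either bootstrap,

$$\sqrt n(\hat\gamma_n-\gamma_0)\xrightarrow{d}\xi\quad\text{and}\quad\sqrt n\,c_W(\hat\gamma_n^\circ-\hat\gamma_n)\xrightarrow[W]{p}\xi\quad\text{in }C([0,T],\mathcal X), \tag{3.1}$$

where $\xi$ is the centered Gaussian process solving $\xi(t)=\int_0^tDv_0(\gamma_0(s))\xi(s)\,ds+\eta(t)$.

Unless $\xi=0$ almost surely, $\|\xi\|_T$ has a continuous distribution function, so the band has asymptotic coverage $1-\alpha$. Under their stronger hypothesis, Wei and Panaretos obtain convergence in the $C^1$ norm. We claim it only in the supremum norm, which is the one that the band uses.

## 4. Lower bounds

The next theorem shows that the amplification allowed by (1.2) does occur. It occurs with probability tending to one along a subsequence, in a fixed model whose true curve is a straight line.

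**Theorem 3.** Let $\mathcal X$ be infinite-dimensional. Put $b=1$ if $\mathcal X$ is a Hilbert space, and $b=1/12$ otherwise. Fix a modulus $\omega$, times $0<T<T'$, an infinite set $\mathcal N\subset\mathbb N$, and numbers $A_n\ge1$ tending to infinity along $\mathcal N$. There is an $\omega$-model on $[0,T']$, with $v_0$ constant and with unique solutions to (2.1), such that the following hold along some sequence $n\to\infty$ in $\mathcal N$.

1. With probability tending to one,
$$\|\hat\gamma_n(T)-\gamma_0(T)\|\ge e^{-9}\delta_{nA_n}(bT)\ge e^{-9}\delta_n(bT)/A_n .$$
2. If $\sqrt n\,\delta_{nA_n}(bT)\to\infty$ along $\mathcal N$, then for every $\alpha\in(0,1)$ the probability that the multinomial bootstrap band on $[0,T']$ contains $\gamma_0$ tends to zero.

The factor $A_n$ may grow arbitrarily slowly. In the construction, some coordinates of the state record a fine histogram of the sample. A Lipschitz map reads off the set $S$ of occupied cells and produces a displacement of order nearly $1/n$ in a direction reserved for $S$. The field in that direction has mean zero, but every observation lying in $S$ pushes outward at the largest speed that $\omega$ allows.

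The second obstruction is geometric, and it is present even for Lipschitz fields.

**Theorem 4.** Suppose $\mathcal X$ does not have nontrivial type. There is a model with $v_0=0$ and bounded $1$-Lipschitz fields $f(\cdot,z)$ such that, for every $T>0$, A1–A3 hold but $\sqrt n(\hat\gamma_n(T)-\gamma_0(T))$ is not tight.

Combining the upper and lower bounds gives two characterizations.

**Corollary 1.** Let $\mathcal X$ be an infinite-dimensional Hilbert space. Fix a modulus $\omega$, a time $T>0$ and positive numbers $r_n$. Then $\|\hat\gamma_n-\gamma_0\|_T=O_P(r_n)$ for every $\omega$-model on $[0,T]$ if and only if $n^{-1/2}+\delta_n(T)=O(r_n)$.

**Corollary 2.** Let $\mathcal X$ be infinite-dimensional and let $\omega$ be a modulus.

1. For any fixed $T>0$, $\|\hat\gamma_n-\gamma_0\|_T\xrightarrow{p}0$ in every $\omega$-model on $[0,T]$ if and only if $\omega$ is an Osgood modulus.
2. The conclusion (3.1) holds for every $T>0$ and every $\omega$-model on $[0,T]$ if and only if $\mathcal X$ has nontrivial type and $\omega(r)=o(r\log(1/r))$ as $r\to0$.

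These lower bounds concern the empirical integral curve, which reuses every observation at every instant. They do not apply to all estimators. In Hilbert space the one-pass scheme $x_i=x_{i-1}+(T/n)f(x_{i-1},Z_i)$ has error $O_P(n^{-1/2})$ for every $\omega$, by Doob's inequality and Grönwall's inequality for $v_0$.

## 5. Applications

### 5.1. Log-Lipschitz fields

For $L>0$, let $\omega_L(r)=Lr\log(e/r)$ for $r\le1$ and $\omega_L(r)=L$ for $r\ge1$. Since $K$ is arbitrary in A1, this covers all bounded fields with modulus $Lr\log(1/r)+O(r)$ near zero. Their flows are classically known to have a Hölder exponent that can decay exponentially in time (Bahouri and Chemin, 1994). Correspondingly, Appendix A shows that for fixed $t>0$

$$\delta_n(t)\asymp(n\log n)^{-\exp(-Lt)}. \tag{5.1}$$

**Corollary 3.** Let $\mathcal X$ be an infinite-dimensional Hilbert space.

1. If $LT\le\log2$, then (3.1) holds for every $\omega_L$-model on $[0,T]$.
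2. If $LT>\log2$, then the exact worst-case rate, in the sense of Corollary 1, is $(n\log n)^{-\exp(-LT)}$. Moreover, in some $\omega_L$-model the coverage of the multinomial bootstrap band on $[0,T]$ has lower limit zero.

Thus the equations are well posed for all time and $\hat\gamma_n$ is consistent on every bounded interval, yet root-$n$ inference can end at a finite time.

### 5.2. Hölder fields in growing dimension

By Corollary 2, Hölder continuity does not even ensure consistency in infinite dimensions. In fixed dimension it ensures the Donsker property on bounded sets. The next result locates the transition. Here the model may change with $n$.

**Theorem 5.** Let $\mathcal X=\mathbb R^d$ with the Euclidean norm, where $d=d_n\ge3$. Let $\omega(r)=\min(r,1)^\beta$ with $0<\beta<1$, and put $\rho_n=\min(1,d/n)^{1/(2-2\beta)}$.

1. For any sequence of $\omega$-models on $[0,T]$ with a common constant $K$, we have $\|\hat\gamma_n-\gamma_0\|_T=O_P(n^{-1/2}+\rho_n)$.
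2. There is such a sequence, with $K=2$ and constant mean fields, for which $P(\|\hat\gamma_n(T)-\gamma_0(T)\|\ge c\rho_n)\ge1/16$ for all $n$, where $c=c(\beta,T)>0$.

In particular, the root-$n$ rate holds for all such sequences if and only if $d=O(n^\beta)$.

### 5.3. Nonlocal dispersal

Consider a population whose members jump according to an unknown law $P$ on $\mathbb R^k$. Its density evolves in $\mathcal X=L^2(\mathbb R^k)$ according to

$$\dot\gamma=P*\gamma-\gamma+G\circ\gamma,$$

where $G\in C^1(\mathbb R)$ has bounded derivative and $G(0)=0$. Estimating $P$ by the empirical measure $\mathbb P_n$ of observed jumps corresponds to $f(x,z)=x(\cdot-z)-x+G\circ x$.

Suppose $P$ has a density. The operator $\hat v_n-v_0$ is convolution with $\mathbb P_n-P$, and its norm is the supremum distance between the two characteristic functions. That of $P$ vanishes at infinity, while that of $\mathbb P_n$ is almost periodic and returns arbitrarily close to $1$. Hence the norm is at least $1$ for every sample. Neither condition (2.1) nor Assumption A3 of Wei and Panaretos (2018) holds on any open set.

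Nevertheless (3.1) holds for every $T$. The fields are uniformly Lipschitz and vanish at $0$, so up to time $T$ all solutions of (2.1) stay in a deterministic ball. Multiplying $f$ by a Lipschitz cutoff that equals one on a larger ball gives A1 with $\omega(r)=\min(r,1)$, and leaves the solutions unchanged. Dominated convergence gives A2, and A3 is automatic. Since $\delta_n(T)\le e^T/n$, Theorem 2 applies.

## 6. Future work

For $\omega_L$ and an arbitrary infinite-dimensional space of nontrivial type, Theorems 2 and 3 place the critical time between $L^{-1}\log2$ and $12L^{-1}\log2$. We do not know whether it always equals the lower value. Our counterexamples are not gradient fields, and it would be interesting to know whether gradient flows have the same critical time. Finally, we have worked at a single resolution. Uniformity over a set of bandwidths leads to spaces of continuous functions, where Theorem 4 shows that some further structure must be used.

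## Appendix A: Scalar comparison equations

By concavity, $\omega$ is subadditive, $\omega(r)/r$ is nonincreasing, and $\omega(Ar)\le A\omega(r)$ for $A\ge1$. The solution of (1.2) is determined by

$$\int_0^{\delta_n(t)}\frac{dr}{\omega(r)+1/n}=t. \tag{A.1}$$

It is decreasing in $n$ and satisfies $\delta_n(t)\ge t/n$. By (A.1), a nonnegative $C^1$ function with $U(0)=0$ and $\dot U\le\omega(U)+1/n$ satisfies $U\le\delta_n$. The same holds with both inequalities reversed.

Put $\bar\omega(r)=\omega(r)+Kr$, and let $\bar\delta_n$ solve (1.2) with $\bar\omega$ in place of $\omega$. Applying the comparison to $\delta_n/A$ and to $e^{-Kt}\bar\delta_n$ gives

$$\delta_n\le A\delta_{nA}\quad(A\ge1)\qquad\text{and}\qquad\bar\delta_n(t)\le e^{Kt}\delta_n(t). \tag{A.2}$$

Similarly, for continuous $u\ge0$ and $A\ge1$,

$$u(t)\le\int_0^t\{\bar\omega(u(s))+A/n\}\,ds\ \text{ for all }t\quad\Longrightarrow\quad u\le A\bar\delta_n. \tag{A.3}$$

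Indeed, the integral divided by $A$ satisfies $\dot U\le\bar\omega(U)+1/n$.

**Example 1.** We verify (5.1). For large $n$, let $a$ solve $\omega_L(a)=1/n$ and put $\ell=\log(e/a)$, so that $a\asymp(n\log n)^{-1}$. The part of the integral (A.1) over $[0,a]$ is at most $na=1/(L\ell)$. Dropping $1/n$ from the denominator on $[a,1]$ changes the integral by at most $n^{-1}\int_a^1\omega_L^{-2}=O(1/\ell)$. Thus, uniformly in $\delta\in[a,1]$,

$$\int_0^\delta\frac{dr}{\omega_L(r)+1/n}=\frac1L\log\frac{\ell}{\log(e/\delta)}+O(1/\ell).$$

For fixed $t>0$ and large $n$, it follows that $\delta_n(t)\in[a,1]$ and $\log(e/\delta_n(t))=\ell e^{-Lt}+O(1)$. This is (5.1).

The construction for Theorem 3 produces a variant of (1.2). The next lemma shows that the variant costs only a constant factor.

**Lemma 1.** Let $g$ be a modulus, let $\varepsilon,T>0$, and let $\Delta$ solve $\dot\Delta=g(\Delta)+\varepsilon$ with $\Delta(0)=0$. There is $\tau>0$ such that any solution of

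$$\dot y=g(\max\{y-\tau,\varepsilon t\})\quad\text{and}\quad y(0)=0$$

satisfies $\max\{y(T),\varepsilon T\}\ge e^{-6}\Delta(T)$.

*Proof.* Suppose first that $g(\varepsilon T)\le4\varepsilon$. Then $g(r)+\varepsilon\le5r/T$ for $r\ge\varepsilon T$. Since $\int_0^{\Delta(T)}dr/(g+\varepsilon)=T$, we get $\Delta(T)\le e^5\varepsilon T$, and any $\tau$ will do.

Otherwise choose $\tau<\varepsilon T$ with $g(\tau)=4\varepsilon$, and put $t_0=\tau/\varepsilon=4\tau/g(\tau)$. By concavity,

$$y(t_0)\ge\int_0^{t_0}g(\varepsilon s)\,ds\ge t_0g(\tau)/2=2\tau .$$

After time $t_0$ we have $\dot y\ge g(y-\tau)$. Hence $\rho=y(T)-\tau\ge\tau$ satisfies $\int_\tau^\rho dr/g\ge T-t_0$. Bounding $g$ below by its chord gives $\int_\tau^\rho g^{-2}\le\rho/(g(\tau)g(\rho))$. Also $t_0\le4\rho/g(\rho)$. Therefore

$$\int_\tau^\rho\frac{dr}{g+\varepsilon}\ge T-t_0-\varepsilon\int_\tau^\rho\frac{dr}{g^2}\ge T-\frac{17\rho}{4g(\rho)}.$$

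For $r\ge\rho$ we have $g(r)+\varepsilon\le\frac54rg(\rho)/\rho$. So if $\Delta(T)>\rho$, then

$$\frac{4\rho}{5g(\rho)}\log\frac{\Delta(T)}\rho\le\int_\rho^{\Delta(T)}\frac{dr}{g+\varepsilon}\le\frac{17\rho}{4g(\rho)},$$

and $\Delta(T)\le e^6\rho\le e^6y(T)$. □

## Appendix B: Proofs of the main results

*Proof of Theorem 1.* For later use we allow deterministic weights $w$ with $\Lambda(w):=n^{-1}\sum_iw_i^2\le\Lambda_0$. Let $\mathcal X$ have type $p$, and put $q=p/(p-1)$ and $\theta=q/(q+1)$. Constants $C$ depend only on $\mathcal X,K,T$ and $\Lambda_0$. Define

$$h_t(x,z)=f(x,z)-v_0(x)-f(\gamma_0(t),z)+v_0(\gamma_0(t)).$$

This function is centered in $z$, vanishes at $x=\gamma_0(t)$, and has modulus at most $2\bar\omega$ in $x$. With $\eta^w=n^{-1}\sum_iw_iF_i$ and $R^w(t)=n^{-1}\sum_iw_ih_t(\gamma^w(t),Z_i)$, we have

$$\gamma^w(t)=x_0+\int_0^tv_0(\gamma^w(s))\,ds+\eta^w(t)+\int_0^tR^w(s)\,ds. \tag{B.1}$$

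Put $\kappa(w)=E\|\eta^w\|_T$ and $\mathcal E(t)=E\|\gamma^w-\gamma_0\|_t+\bar\delta_n(t)$.

Fix $t>0$ and an integer $1\le m\le n$. Partition $\{1,\dots,n\}$ into at most $2n/m$ blocks $I$ of size at most $m$, and write $w_I=\sum_{i\in I}w_i$. Let $\gamma^I$ be the solution obtained when the $Z_i$, $i\in I$, are replaced by independent copies. It has the law of $\gamma^w$ and is independent of $(Z_i)_{i\in I}$. The replacement changes the field by at most $2Kw_I/n$, so (A.3) gives

$$\|\gamma^w(t)-\gamma^I(t)\|\le(1+2Kw_I)\bar\delta_n(t).$$

Replacing $\gamma^w$ by $\gamma^I$ in the terms of $R^w(t)$ indexed by $I$, for every block, therefore changes $R^w(t)$ by at most

$$\frac2n\sum_Iw_I(1+2Kw_I)\,\bar\omega(\bar\delta_n(t))\le Cm\,\bar\omega(\bar\delta_n(t)).$$

Given $\gamma^I$, the new terms in block $I$ are independent and centered. The type inequality and Jensen's inequality give

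$$E\Big\|\sum_{i\in I}w_ih_t(\gamma^I(t),Z_i)\Big\|\le C\Big(\sum_{i\in I}w_i^p\Big)^{1/p}\bar\omega(\mathcal E(t)).$$

By Hölder's inequality, $\sum_I(\sum_{i\in I}w_i^p)^{1/p}\le(2n/m)^{1/q}n^{1/p}\Lambda_0^{1/2}$. Put $\rho=\mathcal E(t)/\bar\delta_n(t)\ge1$, so that $\bar\omega(\mathcal E(t))\le\rho\,\bar\omega(\bar\delta_n(t))$. We obtain

$$E\|R^w(t)\|\le C(m+m^{-1/q}\rho)\,\bar\omega(\bar\delta_n(t)).$$

Since $\|\gamma^w-\gamma_0\|_t\le2Kt$ and $\bar\delta_n(t)\ge t/n$, we have $\rho\le3Kn$. We may thus take $m=\lceil(\rho/3K)^\theta\rceil$, which gives

$$E\|R^w(t)\|\le C\mathcal E(t)^\theta\,\bar\delta_n(t)^{-\theta}\,\frac{d}{dt}\bar\delta_n(t).$$

As $\mathcal E$ is nondecreasing and $\theta<1$, integration yields

$$E\int_0^T\|R^w\|\le C\mathcal E(T)^\theta\,\bar\delta_n(T)^{1-\theta}.$$

Grönwall's inequality applied to (B.1) gives $\|\gamma^w-\gamma_0\|_T\le e^{KT}(\|\eta^w\|_T+\int_0^T\|R^w\|)$. Take expectations, absorb $\mathcal E(T)^\theta$ by Young's inequality, and use (A.2). The result is

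$$\mathcal E(T)\le C\{\kappa(w)+\delta_n(T)\},\qquad E\int_0^T\|R^w\|\le C\{\kappa(w)+\delta_n(T)\}^\theta\delta_n(T)^{1-\theta}. \tag{B.2}$$

Changing $Z_i$ changes $\|\eta^w\|_T$ by at most $2KTw_i/n$. By the Efron–Stein inequality,

$$\operatorname{var}\|\eta^w\|_T\le4K^2T^2\Lambda(w)/n. \tag{B.3}$$

For unit weights, A3 and (B.3) give $\kappa=O(n^{-1/2})$, and the theorem follows from (B.2). In Hilbert space, $\kappa\le KTn^{-1/2}$ directly. □

*Proof of Theorem 2.* Write $\eta_n$ for $\eta^w$ with unit weights. We use the bootstrap central limit theorem: if a bounded centered random element of a separable Banach space satisfies the central limit theorem, then either bootstrap of its sample mean converges conditionally, in probability, to the same limit (Giné and Zinn, 1990; Kosorok, 2008, Theorem 2.6, applied to a countable norming set of functionals). Thus

$$\sqrt n\,c_W(\eta^W-\eta_n)\xrightarrow[W]{p}\eta. \tag{B.4}$$

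This step needs no assumption on type. In particular, $\sqrt n\,\eta^W$ is tight under the joint law of the data and weights.

Both bootstraps have $\Lambda(W)=O_P(1)$, so (B.3), applied conditionally on $W$, gives $\kappa(W)=O_P(n^{-1/2})$. Applying (B.2) conditionally on $W$ now gives $\int_0^T\|R^W\|=o_P(n^{-1/2})$. The same holds for unit weights.

For $h\in C([0,T],\mathcal X)$, let $\Psi(h)$ solve $x(t)=x_0+\int_0^tv_0(x)+h(t)$, and let $\mathcal Dh$ solve $u(t)=\int_0^tDv_0(\gamma_0)u+h(t)$. Both maps are $e^{KT}$-Lipschitz, and $\mathcal D$ is linear. By A2 and dominated convergence, $\gamma_0+\varepsilon\mathcal Dh$ solves the equation for $\Psi(\varepsilon h)$ up to a uniform error $o(\varepsilon)$. Hence $(\Psi(\varepsilon h)-\gamma_0)/\varepsilon\to\mathcal Dh$. The Lipschitz bound makes this convergence uniform on compact sets. By (B.1) and tightness,

$$\sqrt n(\hat\gamma_n-\gamma_0)=\mathcal D(\sqrt n\,\eta_n)+o_P(1),\qquad\sqrt n(\hat\gamma_n^\circ-\gamma_0)=\mathcal D(\sqrt n\,\eta^W)+o_P(1).$$

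Now A3 and (B.4) give (3.1) with $\xi=\mathcal D\eta$. □

*Proof of Theorem 3.* The second inequality in part 1 is (A.2). We construct the model in five steps.

*Step 1: levels and coordinates.* Let $P$ be uniform on $[0,1)$. We choose $n_k\in\mathcal N$ inductively, and let $\mathcal Q_k$ be the partition of $[0,1)$ into $N_k=n_k^3$ equal intervals, called the cells of level $k$. We require $n_1\ge2$, $n_k\ge2n_{k-1}$ and $A_{n_k}\ge3\cdot2^k$.

Write $\mathbb P^w=n^{-1}\sum_iw_i\delta_{Z_i}$ for the weighted empirical measure. By the law of large numbers we may also require that, for $n=n_k$ and for both unit and multinomial weights,

$$|N_j\mathbb P^w(Q)-1|\le1/3\quad\text{for all }Q\in\mathcal Q_j\text{ and }j<k \tag{B.5}$$

with probability at least $1-1/k$.

Let $\mathcal S_k$ be the family of sets $S\subset\mathcal Q_k$ with $n_k/2<|S|\le n_k$. For $S\in\mathcal S_k$, put $\sigma_S(z)=1$ if $z$ lies in a cell of $S$, and $\sigma_S(z)=-|S|/(N_k-|S|)$ otherwise. Then $|\sigma_S|\le1$ and $E\sigma_S(Z)=0$.

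Index a biorthogonal system $(e_i,e_i^*)$ by the finite blocks $\{u,\zeta\},\mathcal Q_1,\mathcal S_1,\mathcal Q_2,\mathcal S_2,\dots$. In Hilbert space take it orthonormal, and let $|\cdot|$ be the $\ell^2$ norm on sequences. Otherwise take the system of Lemma 2 below, and let $|\cdot|$ be the supremum norm. In both cases $\|e_i^*\|\le4$, and $\|\sum c_ie_i\|\le(\sum c_i^2)^{1/2}$ for sums within one block. Denote the coordinates $e_i^*(x)$ of a point $x$ by $u$, $\zeta$, $m=(m_Q)$ and $y=(y_S)$.

*Step 2: the decoder.* Put $g(r)=b\,\omega(2r)/2$ and $\varepsilon_k=(3\cdot2^kn_k)^{-1}$. Let $\tau_k$ be given by Lemma 1 for $g$, $\varepsilon_k$ and $T$. For $S\in\mathcal S_k$ define

$$\Gamma_S(m)=\frac13\Big(\min_{Q\in S}|m_Q|-2\max_{Q\in\mathcal Q_k\setminus S}|m_Q|\Big)_+,\qquad\Pi_S(m,y)=\max\{y_S-\tau_k,\Gamma_S(m)\}.$$

The map $\Gamma=(\Gamma_S)$ is clearly $1$-Lipschitz for the supremum norm. To see that it is $1$-Lipschitz for the $\ell^2$ norm, it suffices to consider one level and nonnegative $m$. On a closed cone where the ordering $m_{(1)}\ge m_{(2)}\ge\cdots$ is fixed, $\Gamma_S$ vanishes unless $S$ consists of the first $j$ cells for some $j$. It then equals $(m_{(j)}-2m_{(j+1)})_+/3$. So $\Gamma$ is $1$-Lipschitz on each of these finitely many convex cones, and hence on the orthant that they cover.

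The increment of $\Pi_S$ is at most the larger of the increments of $y_S$ and $\Gamma_S$. Consequently $\Pi=(\Pi_S)$ is $1$-Lipschitz in the pair $(m,y)$, for either norm. Using a sum in place of the maximum would lose this constant.

*Step 3: the amplifier.* Define $B_S(y)=(y_S-\sup_{S'\ne S}|y_{S'}|)_+$. At most one coordinate of $B(y)$ is nonzero, and

$$\|B(y)\|_1\le\|y\|_\infty,\qquad\|B(y)-B(y')\|_1\le2\|y-y'\|_\infty .$$

For the second bound, if $B_S(y)$ and $B_{S'}(y')$ are positive with $S\ne S'$, their sum is at most $(y_S-y_{S'})+(y'_{S'}-y'_S)$. The other cases are immediate.

Put $\ell(r)=g(r)/r$ and $J(0)=0$. For $y\neq0$, let $J(y)=\ell(|y|)\,y$ in the Hilbert case and $J(y)=\ell(|y|)B(y)$ otherwise. In both cases $J$ is bounded and is locally Lipschitz away from $0$. Moreover, $J_S(y)=0$ when $y_S=0$, and $J_S(y)=g(y_S)$ when $y_S>0$ is the only nonzero coordinate.

In the Hilbert case, let $r=|y|$ and $s=|y'|$. With $\lambda=(1-\cos\phi)/2$, where $\phi$ is the angle between $y$ and $y'$,

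$$\begin{aligned}|y-y'|^2&=(1-\lambda)(r-s)^2+\lambda(r+s)^2,\\|J(y)-J(y')|^2&=(1-\lambda)(g(r)-g(s))^2+\lambda(g(r)+g(s))^2\\&\le(1-\lambda)\,\omega(|r-s|)^2+\lambda\,\omega(r+s)^2 .\end{aligned}$$

The function $x\mapsto\omega(\sqrt x)^2$ is concave, being an infimum of functions $(c_1+c_2\sqrt x)^2$ with $c_1,c_2\ge0$. Hence $|J(y)-J(y')|\le\omega(|y-y'|)$.

In the other case, let $|y|\ge|y'|>0$ and $\rho=|y-y'|\le2|y|$. Since $g$ is nondecreasing, $(\ell(|y'|)-\ell(|y|))|y'|\le\ell(|y|)\rho$. Therefore

$$\|J(y)-J(y')\|_1\le3\rho\,\ell(|y|)\le6g(\rho/2)=3b\,\omega(\rho),$$

and this extends to $y'=0$ by continuity. The coordinate map has norm at most $4$, and $12b=1$. In both cases we conclude that, for each $z$,

$$x\mapsto\sum_S\sigma_S(z)J_S(\Pi(m,y))\,e_S\quad\text{has modulus at most }\omega\text{ on }\mathcal X. \tag{B.6}$$

*Step 4: the model.* Fix $T_1\in(T,T')$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,T]$ and $0$ on $[T_1,\infty)$. Put $M=16/(T'-T_1)$ and $M'=T'\sup g$. Let $\varphi(z)=\sum_k2^{-k}e_{Q_k(z)}$, where $Q_k(z)$ is the cell of level $k$ containing $z$. Take $x_0=0$ and

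$$f(x,z)=e_u+\varphi(z)+\chi(u)\sum_S\sigma_S(z)J_S(\Pi(m,y))\,e_S+M\Big(\sum_S\sigma_S(z)\min\{B_S(y),M'\}\Big)e_\zeta .$$

The last term is bounded and Lipschitz, so (B.6) gives A1. The mean field is the constant $e_u+E\varphi(Z)$, which gives A2.

Along $\gamma_0$ we have $y=0$, and the $m_Q$ are equal within each level. Thus $\Pi=0$ there, and $F_i(t)=t(\varphi(Z_i)-E\varphi(Z))$. Each $e_{Q_k(Z)}$ takes values in a finite-dimensional space. The $\ell^2$ bound within blocks gives $E\|\sqrt n(\mathbb P_n-P)e_{Q_k(\cdot)}\|\le1$. The levels beyond $k$ therefore contribute at most $2^{-k}$ in mean, uniformly in $n$, and A3 follows from the finite-dimensional central limit theorem.

We next check that (2.1) has exactly one solution, for any data and weights. Necessarily $u(t)=t$ and $m_Q(t)=t2^{-k}\mathbb P^w(Q)$ for $Q\in\mathcal Q_k$, so that $\Gamma(m(t))=t\,\Gamma(m(1))$. Call $S$ *active* if $\Gamma_S(m(1))>0$. An active set consists of occupied cells, so only levels with $n_k<2n$ contain active sets, and there are finitely many of them.

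For an inactive $S\in\mathcal S_k$ we have $\dot y_S=0$ whenever $y_S<\tau_k$, and hence $y_S\equiv0$. The active coordinates solve a finite-dimensional system with a bounded continuous right side. For small $t$ they all lie below their thresholds $\tau_k$, where the right side does not depend on $y$. For $t>0$ we have $|\Pi|\ge t|\Gamma(m(1))|>0$, so the right side is locally Lipschitz in $y$. Finally, $\zeta$ is obtained by integration. This proves existence and uniqueness. Measurability follows because the finite-dimensional solution is the limit of its Euler polygons.

*Step 5: the solution for $n=n_k$.* Let $w$ be either the unit or the multinomial weights. With probability tending to one, (B.5) holds, the $Z_i$ lie in distinct cells of level $k$, and more than $n/2$ of the weights are nonzero. Here we use that $n_k^2/N_k\to0$, and that the proportion of nonzero multinomial weights tends to $1-e^{-1}$. On this event, let $S_w\in\mathcal S_k$ be the set of level-$k$ cells charged by $\mathbb P^w$.

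We claim that $S_w$ is the only active set. Levels $j<k$ are excluded by (B.5). Sets at levels $j>k$ have more than $n$ cells, so they contain an empty one. An active $S\in\mathcal S_k$ must be contained in $S_w$. Since $|S|>n/2$ and the integer weights sum to $n$, the smallest weight in $S$ is exactly one. It follows that $\Gamma_S(m(t))=0$ if $S\ne S_w$, and that $\Gamma_{S_w}(m(t))=\varepsilon_kt$.

Since $\mathbb P^w\sigma_{S_w}=1$, the solution is

$$\gamma^w(t)=\gamma_0(t)+\eta^w(t)+y_k(t)\,e_{S_w}+M\Big(\int_0^ty_k\Big)e_\zeta, \tag{B.7}$$

where $\dot y_k=\chi(t)\,g(\max\{y_k-\tau_k,\varepsilon_kt\})$ and $y_k(0)=0$. The function $y_k$ is deterministic, nondecreasing, bounded by $M'$, and constant after $T_1$.

Let $\Delta$ be as in Lemma 1, with $\varepsilon=\varepsilon_k$. Then $U=2\Delta$ satisfies $\dot U\ge b(\omega(U)+\varepsilon_k)$, and $\varepsilon_k\ge1/(nA_n)$. Hence $2\Delta(T)\ge\delta_{nA_n}(bT)$, and Lemma 1 gives

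$$\max\{y_k(T),\varepsilon_kT\}\ge\tfrac12e^{-6}\delta_{nA_n}(bT). \tag{B.8}$$

For unit weights, one coordinate of $\hat\gamma_n(T)-\gamma_0(T)$ equals $y_k(T)$. The coordinate at an occupied cell of level $k$ equals $T2^{-k}(n^{-1}-n^{-3})\ge\varepsilon_kT$. Since $\|e_i^*\|\le4$ and $8<e^3$, part 1 follows.

Under the hypothesis of part 2, (B.8) and $\sqrt n\,\varepsilon_k\to0$ give $\sqrt n\,y_k(T')\to\infty$. The last term of (B.7) is the same for $\hat\gamma_n$ and $\hat\gamma_n^\circ$. By (B.4), with probability tending to one,

$$\|\hat\gamma_n^\circ-\hat\gamma_n\|_{T'}\le2y_k(T')+\|\eta^W-\eta_n\|_{T'}\le3y_k(T').$$

Hence $\hat c_\alpha\le3y_k(T')$ with probability tending to one. On the other hand, the $\zeta$ coordinate shows that, with probability tending to one,

$$\|\hat\gamma_n(T')-\gamma_0(T')\|\ge\tfrac14M(T'-T_1)\,y_k(T')=4y_k(T').$$

The band therefore misses $\gamma_0$. □

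The biorthogonal system used above comes from Mazur's construction of basic sequences.

**Lemma 2.** Let $\mathcal X$ be infinite-dimensional and let $I_1,I_2,\dots$ be disjoint finite sets. There is a biorthogonal system indexed by their union such that $\|e_i^*\|\le4$ and $\|\sum_{i\in I_k}c_ie_i\|\le\|c\|_2$ for all $k$ and $c$.

*Proof.* Suppose the first $k-1$ blocks have been chosen, with span $E$. Intersecting the kernels of finitely many functionals that nearly norm $E$ gives a closed subspace $Y_k$ of finite codimension such that $\|x\|\le\frac43\|x+y\|$ for $x\in E$ and $y\in Y_k$. We may assume $Y_k\subset Y_{k-1}$. By Dvoretzky's theorem (Ledoux and Talagrand, 1991, Chapter 9), the infinite-dimensional space $Y_k$ contains vectors with $\frac34\|c\|_2\le\|\sum_{i\in I_k}c_ie_i\|\le\|c\|_2$. On the span of all the blocks, the projection onto one block has norm at most $8/3$. The coordinate functionals thus have norm at most $32/9<4$, and they extend to $\mathcal X$ by the Hahn–Banach theorem. □

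*Proof of Theorem 4.* Choose $e$ and $e^*$ of norm one with $e^*(e)=1$. The hyperplane $\ker e^*$ also fails to have nontrivial type. By Pisier's theorem (Ledoux and Talagrand, 1991, Chapter 9), it contains, for each $k\ge1$, unit vectors $u_{k,1},\dots,u_{k,2^{5k}}$ with $\|\sum_jc_ju_{k,j}\|\ge\frac12\sum_j|c_j|$ for all $c$.

Let $Z$ consist of independent random signs $\sigma_0,\sigma_1,\dots$ and, independently, indices $j_k$ uniform on $\{1,\dots,2^{5k}\}$. Let $\phi_k$ be the tent function with slopes $\pm1$ supported on $[2^{-k-1},2^{-k}]$. Put $x_0=0$ and

$$f(x,Z)=\sigma_0e+\sum_{k\ge1}\sigma_k\,\phi_k(|e^*(x)|)\,u_{k,j_k}.$$

The tents do not overlap, so these fields are bounded and $1$-Lipschitz. Also $v_0=0$, $\gamma_0=0$ and $F_i(t)=t\sigma_{0i}e$, so A1–A3 hold for every modulus and horizon.

Let $\bar\sigma$ and $V_k$ be the sample means of $\sigma_0$ and $\sigma_ku_{k,j_k}$. Then $e^*(\hat\gamma_n(t))=t\bar\sigma$, and

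$$\sqrt n\,\hat\gamma_n(T)=T\sqrt n\,\bar\sigma e+H_n,\qquad H_n=\sqrt n\sum_kc_kV_k,\qquad c_k=\int_0^T\phi_k(t|\bar\sigma|)\,dt.$$

For a functional $x^*$ of norm one, $E[x^*(H_n)^2]\le E\sum_kc_k^2\le T^4E\bar\sigma^2\to0$. If $H_n$ were tight, it would therefore tend to zero in probability.

For large $n$, choose $k$ with $2^{-k}\le T/\sqrt n<2^{1-k}$. Consider the event that $1\le\sqrt n|\bar\sigma|\le2$ and that the $n$ sampled values of $j_k$ are distinct. Its probability is bounded away from zero, because $2^{5k}/n^2\to\infty$. On this event $\|V_k\|\ge1/2$ and $\sqrt n\,c_k=\sqrt n\,2^{-2k-4}/|\bar\sigma|\ge T^2/128$.

Reversing all the signs of level $k$ preserves the event and the law of the data, and changes only the sign of $V_k$. By the triangle inequality, $\|H_n\|\ge T^2/256$ with conditional probability at least $1/2$. Hence $H_n$ is not tight, and neither is $\sqrt n\,\hat\gamma_n(T)$. □

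*Proof of Corollary 1.* Sufficiency is Theorem 1. The model $f(x,Z)=Ze$, with $Z$ a random sign and $e\ne0$, shows that $n^{-1/2}=O(r_n)$ is necessary. If $\delta_n(T)/r_n\to\infty$ along an infinite set $\mathcal N$, apply Theorem 3 with $A_n=\max\{1,(\delta_n(T)/r_n)^{1/2}\}$. □

*Proof of Corollary 2.* For part 1, the function $u=\|\hat\gamma_n-\gamma_0\|$ satisfies $u(t)\le\|\eta_n\|_T+\int_0^t\bar\omega(u)$. Hence $\int_{\varepsilon}^{u(t)}dr/\bar\omega(r)\le T$ whenever $\|\eta_n\|_T\le\varepsilon\le u(t)$ and $\varepsilon>0$. If $\omega$ is Osgood, then $\int_0^1dr/\bar\omega=\infty$, and consistency follows from $\|\eta_n\|_T\xrightarrow{p}0$. If $\omega$ is not Osgood, (A.1) shows that $\inf_n\delta_n(bT)>0$, and Theorem 3 gives an inconsistent model.

For part 2, suppose $\omega(r)=o(r\log(1/r))$. For every $L>0$, an $\omega$-model is then an $\omega_L$-model with a larger $K$. If $\mathcal X$ has nontrivial type, take $L<T^{-1}\log2$ and apply (5.1) and Theorem 2.

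Conversely, nontrivial type is necessary by Theorem 4. Suppose that $\omega(r_j)\ge\ell_jr_j$, where $r_j\to0$ and $\ell_j=L\log(1/r_j)$ for some $L>0$. By concavity, $\omega(r)\ge\ell_jr$ on $[0,r_j]$. Therefore

$$\delta_n(t)\ge\min\{r_j,(e^{\ell_jt}-1)/(n\ell_j)\}.$$

For $n=\lceil r_j^{-4}\rceil$ and large $j$, this gives $\delta_n(4/L)\ge r_j\ge n^{-1/4}$. Theorem 3, with $bT=4/L$ and $A_n=\log(en)$, yields a model in which $\sqrt n(\hat\gamma_n-\gamma_0)$ is not tight. □

*Proof of Corollary 3.* By (5.1), $\sqrt n\,\delta_n(T)\to0$ when $LT\le\log2$, including the case of equality. Part 1 thus follows from Theorem 2. The rate in part 2 follows from Corollary 1. For the coverage statement, choose $T_0\in(L^{-1}\log2,T)$ and apply Theorem 3 to the times $T_0<T$, with $A_n=\log(en)$. □

*Proof of Theorem 5.* Part 1 is a standard chaining argument. We may assume $d\le n$, since the error is at most $2KT$. The function $h_t$ from the proof of Theorem 1 is $\beta$-Hölder in $x$ with constant $4K$. Consider the class of functions $\langle a,h_t(x,\cdot)\rangle$ with $\|a\|=1$ and $\|x-\gamma_0(t)\|\le r$. It has envelope $4Kr^\beta$. Its covering number in the supremum norm, at $\varepsilon$ times the envelope, is at most $(C/\varepsilon)^{d(1+1/\beta)}$. The entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives

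$$E\sup_{\|x-\gamma_0(t)\|\le r}\|\mathbb P_nh_t(x,\cdot)\|\le Cr^\beta\sqrt{d/n}.$$

Let $H(t)=\sup_x\|\mathbb P_nh_t(x,\cdot)\|/(\rho_n+\|x-\gamma_0(t)\|)$. Summing over the radii $r=2^j\rho_n$, $j\ge0$, gives $EH(t)\le C\rho_n^{\beta-1}\sqrt{d/n}=C$. By (B.1) and Grönwall's inequality,

$$\|\hat\gamma_n-\gamma_0\|_T\le(\rho_n+\|\eta_n\|_T)\exp\Big(KT+\int_0^TH\Big).$$

Since $E\|\eta_n\|_T\le KTn^{-1/2}$, part 1 follows.

For part 2, put $m=\min\{n,\lfloor(d-1)/2\rfloor\}\ge\min(n,d/4)$. We work on $\mathbb R^m\times\mathbb R^{m+1}$ and ignore any remaining coordinates. By comparing volumes, the unit ball of $\mathbb R^m$ contains $2^m$ points at mutual distance at least $1/2$. Lifting them to a hemisphere gives unit vectors $u_s\in\mathbb R^{m+1}$, indexed by $s\in\{\pm1\}^m$, with at least the same separation. Define

$$\Gamma(x)=\Big(\min_j|x_j|\Big)u_{\operatorname{sign}x},\qquad B_s(y)=\Big(\|y\|-4\big\|y-\|y\|u_s\big\|\Big)_+ .$$

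The map $\Gamma$ is $1$-Lipschitz, because $|x_j|+|x_j'|=|x_j-x_j'|$ at any coordinate where the signs differ. The functions $B_s$ are $9$-Lipschitz, and at most one is positive at any point.

Let $Z=(j,\sigma)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. Start at the origin, and put

$$f((x,y),Z)=\Big(\sigma e_j+\frac{\mathbf 1}{2n},\ \ \frac{\sigma}{36}\sum_ss_j\,\omega\big(B_s(y+\Gamma(x))\big)u_s\Big),$$

where $e_j$ is the $j$th unit vector and $\mathbf 1=(1,\dots,1)$. These fields are bounded by $2$, have modulus at most $\omega$, and have constant mean $(\mathbf 1/2n,0)$. Solutions exist by Peano's theorem and can be selected measurably. The following argument applies to any solution.

Let $\Sigma_j$ be the sum of the signs observed with index $j$. Then $x_j(t)=t(\Sigma_j+\frac12)/n$, which is nonzero for $t>0$. Thus $\Gamma(x(t))=\mu tu_s$ for some $\mu>0$, where $s_j\Sigma_j=|\Sigma_j|$. The sample mean of $\sigma s_j$ is $\lambda=n^{-1}\sum_j|\Sigma_j|$.

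Put $Y=y+\Gamma(x)$. Since $\dot Y(0)=\mu u_s$, the curve $Y$ lies in the open cone $\{B_s>0\}$ for small $t>0$. Inside that cone,

$$\dot Y=\{\mu+\lambda\,\omega(B_s(Y))/36\}\,u_s,$$

so $Y$ stays on the ray through $u_s$. Hence $y(t)=a(t)u_s$ with $\dot a=\lambda\,\omega(a+\mu t)/36$. If $\lambda>0$, then $a(t)>0$ for $t>0$, and integrating $\dot a\ge\lambda\,\omega(a)/36$ gives

$$\|\hat\gamma_n(T)-\gamma_0(T)\|\ge a(T)\ge\min\big\{1,((1-\beta)\lambda T/36)^{1/(1-\beta)}\big\}.$$

Finally, $E\Sigma_j^2=n/m$ and $E\Sigma_j^4\le4(n/m)^2$, so Hölder's inequality gives $E|\Sigma_j|\ge\frac12\sqrt{n/m}$. Thus $E\lambda\ge\frac12\sqrt{m/n}$, while $E\lambda^2\le m/n$. By the Paley–Zygmund inequality, $\lambda\ge\frac14\sqrt{m/n}$ with probability at least $1/16$. This proves part 2. The last assertion holds because $\rho_n=O(n^{-1/2})$ exactly when $d=O(n^\beta)$. □
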